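# Exactly Optimal Active Sequential Change Detection and Isolation for Multi-Channel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a change in possibly dependent data sources, of which only a fixed number can be sampled at a time. The change affects at least one of $N$ units (subsets of sources). Each unit has known pre- and post-change distributions and can be the only affected subset. Monitoring continues after false alarms, whose long-run rate is constrained, and the delay lasts until an alarm names an affected subset.

A requirement on the delay and false alarm rate of a unit determines a share of the sampling time. We prove that requirements for all units can be met under Lorden's criterion if and only if their shares sum to at most one, provided that no share exceeds an explicit bound. For statistically identical units and false alarm rate $1/\gamma$, this gives the exact minimax delay once $N$ exceeds an explicit multiple of $1+\log\gamma$. If the worst case is taken only over the history of the affected sources, the Round Robin CUSUM policy is exactly minimax for identical units at every threshold, once $N$ exceeds a constant that depends only on the distributions. When monitoring stops at the first alarm, the same policies are optimal to within $(\text{delay})^2/\gamma$, provided that the delay is below roughly $\sqrt\gamma$.

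## I. Introduction

For a single data stream with known distributions, minimax change detection has an exact solution. Page's CUSUM rule [2] minimizes Lorden's worst-case delay [3] at every false alarm level [4], [5]. If there are many streams and only a few can be observed at a time, a policy must also choose where to look. The minimax guarantees that we know of for this problem are asymptotic.

The simplest policy runs a CUSUM statistic on one stream and moves to the next when the statistic returns to zero. It originates in scanning problems [6], [7], and it is Bayes optimal for searching among infinitely many streams when there is no change-point [8]. Xu, Mei and Moustakides [9] showed that its delay is optimal up to an additive constant when one of a fixed number of streams changes.

Chaudhuri, Fellouris and Tajer [1] extended the policy to dependent sources, under the name Round Robin CUSUM. They gave conditions for first-order optimality and an upper bound with a term linear in the number of units. Among their open questions are a more precise description of the optimal delay, the regime of many sources, and guarantees for isolation.

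Other asymptotic results cover general controlled sensing [10] and bandit-type sampling [11], [12]; see [13] for a survey. For a single process with a sampling cost, first- and second-order optimal rules appear in [14] and [15].

In this paper we determine the optimal delay exactly. Two features of the formulation make this possible: monitoring resumes after each false alarm, as in [16], and an alarm must identify what has changed, as in [17].

To describe the answer, consider one sequential probability ratio test with boundaries $0$ and $A$. Let $\mu_0,\mu_1$ be its mean durations, and $p_0,p_1$ its probabilities of crossing $A$, before and after the change. For $N$ statistically identical units and false alarm rate $p_0/\mu_0$, every policy has worst-case delay at least
$$
V_N(A):=\frac{\mu_1}{p_1}+(N-1)\,\frac{\mu_0}{p_1}. \tag{1}
$$
The first term is the delay of a CUSUM rule that is told which unit will change. We establish three matching results.

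1. Under Lorden's criterion, a new policy attains (1) when $N$ exceeds an explicit multiple of $1+A$. For non-identical units with small enough shares, it attains every feasible collection of requirements (Theorem IV.1).
2. Under the conditioning used in [1], Round Robin CUSUM itself attains (1) for all $A>0$, once $N$ exceeds a constant independent of $A$ (Theorem V.1).
3. If monitoring ends at the first alarm, isolation is not required, and $V_N(A)^2\le e^A-1$, these policies remain optimal up to $V_N(A)^2/\gamma$, where $\gamma$ is the mean time to false alarm (Theorem VI.1). In particular, the linear term in the bound of [1] is sharp for sufficiently many identical units.

The lower bound weights the change-points as Moustakides did [4], and adds prices for samples and alarms. The feasibility condition resembles the density condition in pinwheel scheduling [18]. The new policy tracks a promised waiting time for each unit, a device borrowed from dynamic contracts [19]. It holds a weighted sum of these promises fixed, in the spirit of conservation laws for queues [20].

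The paper is organized as follows. Section II formulates the problem and Section III states the lower bound. Sections IV and V treat the two policies, and Section VI treats monitoring that ends at the first alarm. Section VII gives applications and Section VIII concludes. The longer proofs are in the appendices.

We write $[n]:=\{1,\dots,n\}$, $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$, and denote indicators by $\mathbf 1\{\cdot\}$.

## II. Problem Formulation

### A. Multi-channel change-point model

We use the model of [1]. The vectors $X_n=(X_n^1,\dots,X_n^K)$ are independent over time. They have distribution $\mathsf F$ for $n\le\nu$ and $\mathsf G\in\mathcal G$ for $n>\nu$, where $\nu\ge0$ and $\mathsf G$ are unknown. The corresponding probability and expectation are $\mathbb P_\nu^{\mathsf G},\mathbb E_\nu^{\mathsf G}$, or $\mathbb P_\infty,\mathbb E_\infty$ if there is no change.

Let $\mathcal K_m$ be the family of $m$-element subsets of $[K]$. A superscript $E$ denotes restriction to the sources in $E$. The *affected* subsets are
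$$\mathcal A(\mathsf G):=\{E\in\mathcal K_m:\mathsf G^E\ne\mathsf F^E\}.$$

### B. Policies

At time $n$ a policy observes the sources in some $S_n\in\mathcal K_m$. It then outputs $\delta_n\in\mathcal K_m\cup\{\emptyset\}$, where $\delta_n=E$ is an alarm naming $E$ and $\emptyset$ means no alarm.

Randomization uses i.i.d. uniform variables $U_0,U_1,\dots$, independent of the data. Set $\mathcal F_0:=\sigma(U_0)$ and $\mathcal F_n:=\sigma(\mathcal F_{n-1},X_n^{S_n},U_n)$. Both $\delta_n$ and $S_{n+1}$ must be $\mathcal F_n$-measurable.

### C. Distributional assumptions

Fix distinct *units* $E_1,\dots,E_N\in\mathcal K_m$, with $N\ge2$, and put $P_k:=\mathsf F^{E_k}$. We assume the following throughout.

**(A1)** For each $k$ there is $Q_k\neq P_k$, mutually absolutely continuous with $P_k$, such that $\mathsf G^{E_k}\in\{P_k,Q_k\}$ for all $\mathsf G\in\mathcal G$. Every $\mathsf G\in\mathcal G$ affects at least one unit.

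**(A2)** For each $k$ there is $\mathsf G_k\in\mathcal G$ with $\mathcal A(\mathsf G_k)=\{E_k\}$.

Competing policies may sample any member of $\mathcal K_m$, not only the units. No moment conditions are needed.

Let $L_k:=dQ_k/dP_k$ and $\beta_k:=\mathsf E_{P_k}\sqrt{L_k}<1$. The units are *identical* if the law of $L_k$ under $P_k$ does not depend on $k$. We omit the index $k$ for identical units, and when a single unit is under discussion.

### D. Change detection criteria

The false alarm rate is
$$\alpha:=\limsup_{t\to\infty}\frac1t\,\mathbb E_\infty\sum_{n=1}^t\mathbf 1\{\delta_n\ne\emptyset\}.$$
The rate $\alpha_k$ of unit $k$ is defined in the same way with $\{\delta_n=E_k\}$.

Let $T_\nu:=\inf\{n>\nu:\delta_n\in\mathcal A(\mathsf G)\}$. Let $\mathcal H_\nu(\mathsf G)\subseteq\mathcal F_\nu$ record, up to time $\nu$, when each affected subset was sampled, what was observed in it, and when it was named. Define
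$$
D^{\mathsf G}_{\rm full}:=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E^{\mathsf G}_\nu[T_\nu-\nu\mid\mathcal F_\nu],\qquad
D^{\mathsf G}_{\rm aff}:=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E^{\mathsf G}_\nu[T_\nu-\nu\mid\mathcal H_\nu(\mathsf G)].
$$
The first uses Lorden's conditioning on the entire past, and the second uses the conditioning of [1]. Clearly $D^{\mathsf G}_{\rm aff}\le D^{\mathsf G}_{\rm full}$.

### E. Stages and shares

Fix a unit and a threshold $A>0$. Let $Z_n$ be the random walk with increments $\log L$ and $Z_0=0$, and let
$$\zeta(y):=\inf\{n\ge1:y+Z_n\notin(0,A)\},\qquad 0\le y<A.$$
A *stage* samples the unit $\zeta:=\zeta(0)$ times in a row, and ends with an alarm naming it if $Z_\zeta\ge A$. Set
$$\mu_0:=\mathsf E_P\zeta,\quad \mu_1:=\mathsf E_Q\zeta,\quad p_0:=P(Z_\zeta\ge A),\quad p_1:=Q(Z_\zeta\ge A),\quad r(y):=\mathsf E_P\zeta(y).$$

The CUSUM rule repeats stages without interruption. Its mean time to false alarm is $\Gamma(A):=\mu_0/p_0$, and its delay is $V_1(A)=\mu_1/p_1$. Since $p_0\le e^{-A}$, we have $A\le\log\Gamma(A)$.

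By Markov's inequality, $P(Z_n>-A)$ and $Q(Z_n<A)$ are at most $e^{A/2}\beta^n$. Therefore
$$
\max\{r(y),\ \mathsf E_Q\zeta(y),\ V_1(A)\}\le\sum_{n\ge0}\min\{1,e^{A/2}\beta^n\}\le\frac{A/2+2}{1-\beta}. \tag{2}
$$

A *requirement* $(d,\gamma)$ asks that a unit have delay at most $d$ and false alarm rate at most $1/\gamma$. We say that it has *threshold* $A>0$ and *share* $f\in(0,1)$ if
$$
d=\frac{\mu_1+g}{p_1},\qquad \gamma=\frac{\mu_0+g}{p_0},\qquad\text{where } g:=\mu_0\,\frac{1-f}{f}. \tag{3}
$$
Here $f$ is the fraction of time spent on the unit before the change when its stages are separated by pauses of mean $g$.

**Remark II.1.** Suppose that $L$ has no atoms. Then $\mu_i$ and $p_i$ are continuous in $A$, so every $\gamma>1/P(L>1)$ equals $\Gamma(A_\gamma)$ for some $A_\gamma>0$. Moreover, (3) has a solution whenever
$$V_1(A_\gamma)<d<\gamma\,P(L>1)/Q(L>1).$$
Indeed, $(p_0\gamma-\mu_0)-(p_1d-\mu_1)$ is positive as $A\downarrow0$ and negative at $A_\gamma$. At a zero between them, $g:=p_1d-\mu_1$ is positive because $V_1$ is nondecreasing. Thus (3) covers all delays from that of uninterrupted CUSUM up to a fixed multiple of $\gamma$.

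## III. Universal Lower Bound

The following bound is non-asymptotic and holds for every $N\ge2$. It is stated for $D_{\rm aff}$, so it also applies to $D_{\rm full}$.

**Theorem III.1 (Universal lower bound).**

(i) Let $(d_k,\gamma_k)$ be a requirement for unit $k$ with share $f_k$. If some policy satisfies $D^{\mathsf G_k}_{\rm aff}\le d_k$ and $\alpha_k\le1/\gamma_k$ for all $k\in[N]$, then
$$\sum_{k=1}^N f_k\le1. \tag{4}$$

(ii) If the units are identical and $A>0$, every policy with $\alpha\le1/\Gamma(A)$ satisfies $\max_kD^{\mathsf G_k}_{\rm aff}\ge V_N(A)$.

*Proof:* See Appendix A. ∎

## IV. An Exactly Optimal Policy under Lorden's Criterion

To meet (3), it suffices to serve the units in uninterrupted stages and to keep the conditional expected wait of unit $k$ at or below $g_k$ at all times.

When the shares sum to one, the obvious schedules generally fail. Under a fixed rotation, or under independent random selection, a unit that has just been served has no margin. Its expected wait exceeds $g_k$ if the next stage starts to look long. The policy below passes this risk to the units that do have a margin.

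### A. Description of the policy

Let the requirement $(d_k,\gamma_k)$ have threshold $A_k$ and share $f_k$. Fix $s\ge2$ such that $r_k(y)\le s$ for all $k$ and $y\in[0,A_k)$. By (2), one may take
$$s=\max_k\frac{A_k/2+2}{1-\beta_k}.$$
Assume (4) and
$$\max_kf_k\le\frac1{8s}. \tag{5}$$

If the shares sum to less than one, add dummy units with shares satisfying (5) until the sum is one. A dummy stage lasts one step, discards its observation and raises no alarm, so $\mu_0^k=r_k(0)=1$ for a dummy.

**Algorithm 1 (Lottery CUSUM).** Start with weights $\theta_k=f_k$, and repeat:

1. Draw a unit $J$, choosing $k$ with probability
$$\pi_k\ \propto\ \frac{\theta_k(1-\theta_k)}{(1-f_k)\mu_0^k-s\theta_k}.$$
2. Set $\theta_k\leftarrow\theta_k/(1-\theta_J)$ for $k\ne J$. Then set $\theta_J\leftarrow0$ and $Y\leftarrow0$.
3. Run a stage on unit $J$, with $Y$ its cumulative log-likelihood ratio. Before each observation, set $z\leftarrow s-(1-f_J)\,r_J(Y)$ and
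$$\theta_k\leftarrow\frac{z\theta_k+f_k}{z+1-f_J}\qquad(k\ne J).$$
4. If the stage ends with $Y\ge A_J$, raise an alarm naming $E_J$.

### B. Performance analysis

**Proposition 1 (Waiting times).** Under (4) and (5), Algorithm 1 is well defined. Consider any reachable state in which no stage of unit $k$ is in progress, and suppose that subsequent data follow $\mathsf F$. Then the expected number of observations before the next stage of unit $k$ is at most $g_k$. Moreover, $\alpha_k\le1/\gamma_k$.

*Proof:* See Appendix B. ∎

**Proposition 2 (Delay).** Under (4) and (5), Algorithm 1 satisfies
$$D^{\mathsf G}_{\rm full}\le\max\{d_k:E_k\in\mathcal A(\mathsf G)\}\qquad\text{for every }\mathsf G\in\mathcal G.$$

*Proof:* See Appendix B. ∎

### C. Exact optimality

**Theorem IV.1 (Feasible requirements).** Let the requirements $(d_k,\gamma_k)$ have shares satisfying (5). A policy with
$$D^{\mathsf G_k}_{\rm full}\le d_k\quad\text{and}\quad\alpha_k\le1/\gamma_k\qquad\text{for all }k\in[N]$$
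exists if and only if $\sum_kf_k\le1$. The same holds with $D_{\rm aff}$ in place of $D_{\rm full}$.

*Proof:* Necessity is Theorem III.1(i). Sufficiency follows from Propositions 1 and 2. ∎

**Corollary IV.1 (Exact minimax delay).** Let the units be identical and $\gamma=\Gamma(A)$. Suppose that $N\ge8s$, which can be arranged whenever $N\ge(4\log\gamma+16)/(1-\beta)$. Then
$$\min_{\text{policies with }\alpha\le1/\gamma}\ \sup_{\mathsf G\in\mathcal G}D^{\mathsf G}_{\rm full}=V_N(A),$$
and Algorithm 1 with $A_k=A$ and $f_k=1/N$ attains the minimum.

*Proof:* These parameters give $g_k=(N-1)\mu_0$, $d_k=V_N(A)$ and $\gamma_k=N\gamma$. Apply Propositions 1 and 2 and Theorem III.1(ii). The explicit condition on $N$ follows from (2) and $A\le\log\gamma$. ∎

## V. Exact Optimality of Round Robin CUSUM

Let the units be identical. Round Robin CUSUM [1] runs stages with a common threshold $A$ on $E_1,\dots,E_N$ in cyclic order. We let it continue with the next unit after an alarm.

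The history $\mathcal H_\nu(\mathsf G)$ hides the data of the unaffected units, but it reveals how long the affected ones have been waiting. A long wait suggests that a long stage is under way. This effect is governed by the mean residual duration
$$c(A):=\sup_n\ \mathsf E_P[\zeta-n\mid\zeta>n],$$
where $n\ge0$ ranges over the integers with $P(\zeta>n)>0$. Note that $1\le\mu_0\le c(A)$.

**Proposition 3.** The constant $c_*:=\sup_{A>0}c(A)$ is finite.

*Proof:* See Appendix C. ∎

**Theorem V.1 (Exact optimality).** Let the units be identical and $N\ge41c(A)+1$. Then Round Robin CUSUM has $\alpha=1/\Gamma(A)$ and
$$\sup_{\mathsf G\in\mathcal G}D^{\mathsf G}_{\rm aff}=V_N(A).$$
No policy with $\alpha\le1/\Gamma(A)$ has a smaller value. In particular, if $N\ge N_0:=41c_*+1$, Round Robin CUSUM is exactly minimax at every threshold $A>0$.

*Proof:* See Appendix D. ∎

**Remark V.1.** The number of units needed for Round Robin CUSUM to attain (1) must depend on the distributions. Let $\log L=\pm\log\frac{1-q}q$, where the plus sign has $P$-probability $q<1/2$, and let $A$ be large. Let $W$ be the total length of $N-1$ stages and put $x:=(1-q)^{N-1}=P(W=N-1)$. Then
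$$\mathsf E[W-N\mid W\ge N]-\mathsf EW=(N-1)(\mu_0-1)\frac{x}{1-x}-N.$$
As $A\to\infty$, we have $\mu_0-1\to q/(1-2q)$. For fixed $N$, the difference is therefore positive if $q$ is close to $1/2$ and $A$ is large. A unit that has waited $N$ steps then has conditional delay above $V_N(A)$.

## VI. Monitoring That Ends at the First Alarm

We now take the formulation of [1]. A policy consists of a sampling rule and a stopping time $T$ with $\mathbb E_\infty T\ge\gamma$, and it need not name a subset. Its delay is
$$\bar D^{\mathsf G}_{\rm aff}:=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu^{\mathsf G}[T-\nu\mid\mathcal H_\nu(\mathsf G),\,T>\nu].$$
Replacing $\mathcal H_\nu(\mathsf G)$ by $\mathcal F_\nu$ gives Lorden's criterion $\bar D^{\mathsf G}_{\rm full}\ge\bar D^{\mathsf G}_{\rm aff}$.

**Theorem VI.1 (Non-asymptotic optimality gap).** Let the units be identical, $\gamma=\Gamma(A)$ and $V=V_N(A)$. Suppose that $V^2\le e^A-1$.

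(i) Every policy with $\mathbb E_\infty T\ge\gamma$ satisfies
$$\max_k\bar D^{\mathsf G_k}_{\rm aff}\ \ge\ \frac{\mu_1+(N-1)\mu_0}{p_1+(N-1)p_0}\ \ge\ V-\frac{V\,(V-V_1(A))}{\gamma}.$$

(ii) If $N\ge8s$, the policy of Corollary IV.1, stopped at its first alarm, has $\mathbb E_\infty T=\gamma$ and $\sup_{\mathsf G}\bar D^{\mathsf G}_{\rm full}\le V$.

(iii) If $N\ge41c(A)+1$, Round Robin CUSUM has $\mathbb E_\infty T=\gamma$ and $\sup_{\mathsf G}\bar D^{\mathsf G}_{\rm aff}\le V$.

*Proof:* See Appendix E. ∎

Let $q_+:=P(Z_n\le0\text{ for all }n\ge1)$ and $q_-:=Q(Z_n>0\text{ for all }n\ge1)$.

**Corollary VI.1.** Let the units be identical, let $L$ have no atoms, and fix $N\ge N_0$. As $\gamma\to\infty$,
$$\inf_{\mathbb E_\infty T\ge\gamma}\ \sup_{\mathsf G\in\mathcal G}\bar D^{\mathsf G}_{\rm aff}=V_1(A_\gamma)+\frac{N-1}{q_+q_-}+o(1).$$
Round Robin CUSUM with threshold $A_\gamma$ exceeds this infimum by $O(\log\gamma/\gamma)$.

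*Proof:* As $A\to\infty$, we have $p_1\to q_->0$ and
$$\mu_0\to\mathsf E_P\inf\{n\ge1:Z_n\le0\}=1/q_+,$$
by the duality of ladder epochs [21, Corollary 8.39]. Thus $V-V_1(A_\gamma)\to(N-1)/(q_+q_-)$. By (2), $V=O(A_\gamma)$, and $A_\gamma\le\log\gamma$. Theorem VI.1 therefore applies for large $\gamma$ and gives both claims. ∎

The quantity $(N-1)/(q_+q_-)$ is the search term in the upper bound of [1, Proposition 2] when one unit is affected. By the corollary, it is the exact limiting cost of not knowing where the change will occur.

## VII. Changes in Marginal Distributions and in Correlation

### A. Marginal distributions

Let $m=1$, and suppose that any nonempty set of sources may change, source $k$ from $P_k$ to $Q_k$. The dependence between sources is arbitrary. Then (A1) and (A2) hold with the $N=K$ sources as units. For a change from $\mathcal N(0,1)$ to $\mathcal N(\eta,1)$ we have $\beta=e^{-\eta^2/8}$.

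For independent sources, larger sampling budgets can also be treated exactly.

**Proposition 4.** Let $K=mN$ sources be independent before and after the change, and let any nonempty set of them change from $P$ to $Q$. Let alarms name single sources, with simultaneous alarms allowed and counted separately. If $N\ge8s$, the minimum of $\sup_{\mathsf G}D^{\mathsf G}_{\rm full}$ subject to $\alpha\le m/\Gamma(A)$ is $V_N(A)$.

*Proof:* For the upper bound, split the sources into $m$ groups of size $N$ and run the policy of Corollary IV.1 independently on each group.

For the lower bound, suppose that only source $k$ changes. The likelihood ratio of an observation is $L(X_n^k)$ if $k\in S_n$ and $1$ otherwise, so Lemma A.2 applies to that source. If all delays were at most some $d\in(V_1(A),V_N(A))$, summing (7) over the sources would give $K\le am+bm/\Gamma(A)$. This contradicts (9). ∎

### B. Gaussian correlation

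Let $m=2$ and $\mathsf F=\mathcal N_K(0,I)$. Let $\mathcal G$ consist of all $\mathcal N_K(0,R)$, where $R\ne I$ is a correlation matrix with off-diagonal entries in $\{0,\rho\}$ for a given $\rho\in(0,1)$. This is the setting of [1, Proposition 5(i)].

The $N=K(K-1)/2$ pairs are identical units, and (A2) holds because a single pair may become correlated. Also, $L$ has no atoms and
$$\beta=(1-\rho^2)^{1/4}(1-\rho^2/4)^{-1/2}.$$
Hence, for $\gamma>1/P(L>1)$, formula (1) with $A=A_\gamma$ is the minimax value of $D_{\rm full}$ whenever
$$K(K-1)\ge\frac{8\log\gamma+32}{1-\beta}.$$
Under $D_{\rm aff}$, Round Robin CUSUM is exactly minimax at every threshold once $K$ exceeds a constant depending only on $\rho$.

## VIII. Concluding Remarks and Future Directions

When each unit needs only a small share of the sampling time, the optimal trade-off between delays and false alarm rates is determined by the operating characteristics of one sequential test per unit. For identical units, the optimum is (1).

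Several cases are not settled. For few units the lower bound holds, but we do not know the optimum. When monitoring ends at the first alarm, our bounds leave a gap of at most $V^2/\gamma$. Our minimax results allow any number of affected units, but they do not assert optimality under each such alternative separately. Finally, models that violate (A2), such as correlation detection with $m\ge3$, remain open.

## Appendix A. Proof of the Universal Lower Bound

Fix a unit, $A>0$ and $d>V_1(A)$. Put $g:=p_1d-\mu_1>0$ and $B:=e^A$.

For $x\in(1,B)$, consider the walk started at $\log x$ under $Q$. Let $\mu(x)$ be its mean exit time from $(0,A)$, and let $p(x)>0$ be its probability of exiting at the top. A CUSUM statistic started at $\log x$ raises an alarm after $\mu(x)+(1-p(x))V_1(A)$ steps on average. This is at most $V_1(A)$, because the CUSUM recursion is monotone in its starting point. Hence
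$$\mu(x)\le p(x)V_1(A). \tag{6}$$

**Lemma A.1.** There are $a,b>0$ and a nondecreasing function $v$ on $(0,\infty)$ such that:

(i) $v(x)=d(x-1)$ for $x\le1$, $\ v(x)\le d(x-1)$ for $x\ge1$, and $\sup v=b-d\ge e^A-1$;

(ii) $\mathsf E_Pv(xL)\ge v(x)-(x-1)-a$ for all $x\ge1$;

(iii) $a\mu_0+bp_0=\mu_0+g$.

*Proof:* Define $u=d$ on $(0,1]$, $u=0$ on $[B,\infty)$, and
$$u(x)=\mu(x)+(1-p(x))d\qquad\text{for }x\in(1,B).$$
On $(1,B)$ we have $u(x)=1+\mathsf E_Qu(xL)$ by the Markov property, and $1\le u<d$ by (6). Set
$$v(x):=\int_1^xu,\qquad a:=-\mathsf E_Pv(L),\qquad b:=d+v(B).$$
Then (i) is immediate. Also $a=\mathsf E_P[d(L-1)-v(L)]>0$, because $u<d$ on $(1,\infty)$ and $P(L>1)>0$.

Since $\mathsf E_P[L\,u(yL)]=\mathsf E_Qu(yL)$, Fubini's theorem gives, for $x\ge1$,
$$\mathsf E_Pv(xL)-v(x)+(x-1)+a=\int_1^x\big[1+\mathsf E_Qu(yL)-u(y)\big]\,dy.$$
The integrand is zero on $(1,B)$ and positive beyond $B$. This proves (ii), with equality on $[1,B]$.

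Sum this equality along a stage. Since $\mathsf E_P\sum_{n<\zeta}e^{Z_n}=\sum_{n\ge0}Q(\zeta>n)=\mu_1$, we get
$$\mathsf E_Pv(e^{Z_\zeta})=(1-a)\mu_0-\mu_1.$$
Evaluating the left side directly gives
$$p_0v(B)+d\big[(1-p_1)-(1-p_0)\big]=bp_0-dp_1.$$
Equating the two expressions proves (iii). ∎

The next lemma shows that $a$ and $b$ act as the prices of a sample and of an alarm.

**Lemma A.2.** If $D^{\mathsf G_k}_{\rm aff}\le d$, then for every $t\ge1$,
$$t\le a\sum_{n=1}^t\mathbb P_\infty(S_n=E_k)+b\sum_{n=1}^t\mathbb P_\infty(\delta_n=E_k)+b. \tag{7}$$

*Proof:* Let $\Lambda_n:=L_k(X_n^{E_k})$ if $S_n=E_k$, and $\Lambda_n:=1$ otherwise. By (A2), the density of $\mathbb P^{\mathsf G_k}_\nu$ with respect to $\mathbb P_\infty$ on $\mathcal F_n$ is $\prod_{i=\nu+1}^n\Lambda_i$.

Put $I_n:=\mathbf 1\{\delta_n=E_k\}$ and $R_0=w_0:=1$, and define
$$w_n:=\big(1-R_{n-1}\Lambda_n(1-I_n)\big)^+,\qquad R_n:=R_{n-1}\Lambda_n(1-I_n)+w_n\ge1.$$
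Then $w_\nu$ is $\mathcal H_\nu(\mathsf G_k)$-measurable, and
$$R_n=\sum_{\nu=0}^nw_\nu\,\mathbf 1\{T_\nu>n\}\prod_{i=\nu+1}^n\Lambda_i.$$
The delay constraint and a change of measure give
$$d\,\mathbb E_\infty w_\nu\ge\mathbb E_\nu^{\mathsf G_k}[w_\nu(T_\nu-\nu)]=\sum_{n\ge\nu}\mathbb E_\infty\Big[w_\nu\mathbf 1\{T_\nu>n\}\prod_{i=\nu+1}^n\Lambda_i\Big].$$
Summing over $\nu<t$ and keeping the terms with $n<t$, we obtain
$$\sum_{n=0}^{t-1}\mathbb E_\infty R_n\le d\sum_{n=0}^{t-1}\mathbb E_\infty w_n. \tag{8}$$

Next, we have the pathwise inequality
$$v(R_n)-dw_n+bI_n\ge v(R_{n-1}\Lambda_n).$$
If $I_n=0$, it is an equality by Lemma A.1(i). If $I_n=1$, the left side is $b-d=\sup v$. Now use Lemma A.1(ii) when $S_n=E_k$, and $R_{n-1}\ge1$ otherwise:
$$\mathbb E_\infty[v(R_n)-dw_n+bI_n\mid\mathcal F_{n-1}]\ge v(R_{n-1})-R_{n-1}+1-a\mathbf 1\{S_n=E_k\}.$$
Take expectations and sum over $n\in[t]$. Applying (8), $w_0=1$, $v(R_0)=0$ and $v(R_t)\le b-d$ gives (7). ∎

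*Proof of Theorem III.1:* (i) Apply the lemmas to unit $k$ with $A=A_k$ and $d=d_k$. Dividing Lemma A.1(iii) by $\mu_0+g$ gives $af_k+b/\gamma_k=1$. Since $\alpha_k\le1/\gamma_k$ and $a>0$, (7) yields
$$\liminf_{t\to\infty}\frac1t\sum_{n=1}^t\mathbb P_\infty(S_n=E_k)\ge f_k.$$
At most one unit is sampled at a time, so (4) follows.

(ii) Suppose that all $N$ delays are at most some $d\in(V_1(A),V_N(A))$. Summing (7) over $k$ and letting $t\to\infty$ gives $N\le a+b/\Gamma(A)$. However, $g<(N-1)\mu_0$, so Lemma A.1(iii) gives
$$a+b/\Gamma(A)=1+g/\mu_0<N. \tag{9}$$
This is a contradiction. ∎

## Appendix B. Performance Analysis of Algorithm 1

*Proof of Proposition 1:* **The weights.** Let $\tau:=1/(2s)\le1/4$, so that $f_k\le\tau/4$. Steps 2 and 3 preserve $\sum_k\theta_k=1$, and $0\le z\le s$ always.

We claim that $\max_k\theta_k\le\tau$ before every draw, whatever the data. This holds initially. If it holds before a draw, then $\theta_k\le\tau/(1-\tau)$ after Step 2. Whenever the latter bound holds,
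$$z\theta_k+f_k-\tau(z+1-f_J)\le\frac{s\tau^2}{1-\tau}+f_k+\tau f_J-\tau\le\frac23\tau+\frac5{16}\tau-\tau<0.$$
So every update in Step 3 produces weights of at most $\tau$. Each stage contains at least one update, which proves the claim.

Since $f_kg_k=(1-f_k)\mu_0^k>1/2\ge s\tau$, the numbers
$$\lambda_k:=\frac{f_kg_k-s\theta_k}{1-\theta_k}$$
are positive before each draw. Thus Step 1 is well defined, and $\pi_k\lambda_k=\kappa\theta_k$ for a normalizing constant $\kappa>0$.

**The promised wait.** Put $z=s$ between stages, and $z=s-(1-f_J)r_J(Y)$ while a stage is in progress. Define the bounded process
$$h_k:=\begin{cases}g_k+r_k(Y)&\text{during a stage of unit }k,\\ g_k-z\theta_k/f_k&\text{otherwise.}\end{cases}$$
We compute its conditional mean change under $\mathsf F$ for each of the two kinds of operation.

*An observation.* The mean remaining duration of the stage falls by one in expectation, so the new value of $z$ has conditional mean $z+1-f_J$. For $k\ne J$, the new weight is fixed before the observation. The new product $z\theta_k$ therefore has mean $z\theta_k+f_k$, and $h_k$ falls by one in expectation. The same is true for $k=J$, because $\theta_J=0$ and hence $h_J=g_J$ when the stage ends.

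*A draw (Steps 1 and 2).* Before the draw, $z\theta_k=s\theta_k$. If $j\ne k$ is drawn, this product becomes
$$\theta_k\,\frac{s-f_jg_j}{1-\theta_j}=\theta_k(s-\lambda_j).$$
Also $f_kg_k=\lambda_k+\theta_k(s-\lambda_k)$. Consequently,
$$\pi_kf_kg_k+\sum_{j\ne k}\pi_j\theta_k(s-\lambda_j)=\pi_k\lambda_k+\theta_k\sum_j\pi_j(s-\lambda_j)=\kappa\theta_k+\theta_k(s-\kappa)=s\theta_k.$$
This says that a draw preserves the mean of $h_k$, if its new value is counted as $0$ when $J=k$. Its actual new value in that case is $g_k+\mu_0^k$.

It follows that
$$h_k+\#\{\text{observations}\}-(\mu_0^k+g_k)\,\#\{\text{draws of }k\} \tag{10}$$
is a martingale, indexed by the operations.

**Conclusion.** Start outside a stage of unit $k$, and let $W$ be the number of observations before $k$ is next drawn. Since $h_k$ is bounded, optional stopping at bounded times shows that $\mathsf EW<\infty$. Passing to the limit gives $\mathsf EW=h_k\le g_k$.

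Stopping (10) after $t$ observations shows that the expected number of stages of unit $k$ begun by then is $t/(\mu_0^k+g_k)+O(1)$. Each ends in an alarm with conditional probability $p_0^k$. Hence $\alpha_k\le p_0^k/(\mu_0^k+g_k)=1/\gamma_k$. ∎

*Proof of Proposition 2:* Let $d$ be the largest $d_k$, and $g$ the smallest $g_k$, among the affected units. Call the time preceding the next stage of an affected unit a *pause*. During a pause the algorithm evolves as it does under $\mathsf F$. By Proposition 1, the remainder of any pause has conditional mean at most $g$.

Suppose first that no observation of an unfinished affected stage has been taken by time $\nu$. Divide the time after $\nu$ into rounds, each consisting of a pause and a stage of an affected unit. Let $k_i$ be the unit of round $i$, and let $C_i$ be the event that no earlier round ended with an alarm naming an affected unit. Since $g+\mu_1^k\le g_k+\mu_1^k\le d\,p_1^k$ for every affected $k$,
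$$
\mathbb E^{\mathsf G}_\nu[T_\nu-\nu\mid\mathcal F_\nu]\le\sum_i\mathbb E^{\mathsf G}_\nu\big[(g+\mu_1^{k_i})\mathbf 1\{C_i\}\mid\mathcal F_\nu\big]\le d\sum_i\mathbb E^{\mathsf G}_\nu\big[p_1^{k_i}\mathbf 1\{C_i\}\mid\mathcal F_\nu\big]\le d. \tag{11}
$$
The last sum is at most one because its $i$th term is the probability that the first correct alarm ends round $i$.

Otherwise, an affected stage is in progress with statistic $\log x\in(0,A_k)$. The conditional delay is then at most $\mu(x)+(1-p(x))d$, which is at most $d$ by (6). ∎

## Appendix C. Proof of Proposition 3

Constants in this appendix depend only on the law of $L$, unless indicated otherwise. As in (2), the walk started at $y>0$ enters $(-\infty,0]$ within $(y/2+2)/(1-\beta)$ steps on average under $P$. It therefore suffices to prove
$$\sup_{A,n}\ \mathsf E_P[Z_n\mid\zeta>n]<\infty. \tag{12}$$

The function $\lambda\mapsto\mathsf E_PL^\lambda$ is strictly convex on $[0,1]$ and equals one at both ends. Let $\lambda\in(0,1)$ be its minimizer, and let $P^*$ be the law obtained by tilting each increment by $L^\lambda$. Under $P^*$ the increments are nondegenerate, have mean zero, and have finite exponential moments near the origin.

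We use three standard facts, valid for both $Z$ and $-Z$.

- **(R1)** $P^*(x+Z_i>0\text{ for all }i\in[t])\le C(1+x)/\sqrt t$ for $x\ge0$ [22, Section 5.1].
- **(R2)** $\sup_yP^*(y\le Z_t\le y+1)\le C/\sqrt t$.
- **(R3)** There are $h,c_0>0$ such that $P^*(y<Z_t\le y+h)\ge c_0/\sqrt t$ for all large $t$ and $|y|\le3\sqrt t$.

Facts (R2) and (R3) follow from the lattice and non-lattice local limit theorems [23], [24].

For a large width $w$ and $x\in[0,w)$, put $\psi(x):=1+\min\{x,w-x\}$. Let $\Omega_t$ be the event that $x+Z_i\in(0,w)$ for all $i\in[t]$.

**Step 1: reaching the middle.** For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $w$ and integers $t\in[w^2/4,w^2]$,
$$P^*\big(\Omega_t,\ |x+Z_t-w/2|\le\varepsilon w\big)\ge c_\varepsilon\psi(x)/w. \tag{13}$$

Fix a small $\eta>0$. By Donsker's theorem and compactness, this probability is bounded below uniformly over $x\in[\eta w,(1-\eta)w]$ and $t\in[w^2/8,w^2]$.

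For $x<\eta w$, let $\sigma\ge1$ be the exit time of $x+Z$ from $(0,\eta w)$. By (R2), $\mathsf E^*\sigma\le Cw^2$. Wald's identity gives
$$\mathsf E^*(x+Z_\sigma)^+=x+\mathsf E^*(x+Z_\sigma)^-\ge x+\mathsf E^*(x+Z_1)^-=\mathsf E^*(x+Z_1)^+\ge c_1(1+x).$$
The event $\{x+Z_\sigma>2\eta w\}$ contributes at most $\mathsf E^*\sigma\cdot\mathsf E^*[2Z_1;Z_1>\eta w]$ to the left side, and this tends to zero. Hence, for large $w$,
$$P^*(\eta w\le x+Z_\sigma\le2\eta w)\ge\frac{c_1(1+x)}{4\eta w}.$$
By (R1), $P^*(\sigma>w^2/8)\le C(1+x)/w$, with $C$ independent of $\eta$. For small $\eta$, the walk thus exits into $[\eta w,2\eta w]$ by time $w^2/8$ with probability at least $(1+x)/w$. The strong Markov property gives (13). The case $x>(1-\eta)w$ follows by reflection.

**Step 2: a lower bound.** With $M:=\lfloor w^2\rfloor$ and $w$ large,
$$P^*(\Omega_M,\ x+Z_M\le h)\ge c_2\psi(x)/w^3. \tag{14}$$

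Take $\varepsilon\le1/32$. Split the increments into consecutive blocks of lengths $t_1,t_2,t_3$, where $t_2=\lceil\varepsilon^2w^2\rceil$ and $t_3=\lfloor w^2/2\rfloor$.

Apply (13) to the first block, and call its endpoint $y_1$. Apply it also to the reversed walk $Z_{M-i}-Z_M$, $i\le t_3$, with starting point $0$ and width $w-h$, and call its endpoint $y_3$. These two events are independent and have joint probability at least $c_\varepsilon^2\psi(x)/w^2$. On their intersection, $|y_3-y_1|\le3\varepsilon w\le3\sqrt{t_2}$.

The event in (14) now occurs if the middle block has sum in $(y_3-y_1,\,y_3-y_1+h]$ and all its partial sums are at most $w/4$ in absolute value. By (R3), the first condition has probability at least $c_0/\sqrt{t_2}$.

If the first condition holds and the second fails, then a partial sum of the first half of the block, or of the second half read backward, exceeds $w/8$ in absolute value. Apply Kolmogorov's inequality to that half and (R2) to the other. The resulting probability is at most $C\varepsilon^2/\sqrt{t_2}$. Fixing $\varepsilon$ with $C\varepsilon^2\le c_0/2$ proves (14).

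**Step 3: an upper bound.** For integers $y\ge1$,
$$P^*(\Omega_M,\ y-1<x+Z_M\le y)\le C\,y\,\psi(x)/w^3. \tag{15}$$
To see this, split the increments into thirds. By (R1), surviving the first third has probability at most $C\psi(x)/w$. The reversed partial sums of the last third must exceed $-y$, which has probability at most $Cy/w$. Given these two thirds, (R2) bounds the probability of the required middle sum by $C/w$. For $x=0$, this argument does not use the upper boundary.

**Step 4: conclusion.** Let $w:=\min\{A,\sqrt n\}$. Suppose that $w\ge w_0$, where $w_0$ is large enough for (14) and (15).

If $w=\sqrt n$, use these bounds with $x=0$ and $M=n$. Otherwise, use them on the last $M$ steps, conditionally on the position at time $n-M$. In both cases,
$$P^*(\zeta>n,\ y-1<Z_n\le y)\le Cy\,P^*(\zeta>n,\ Z_n\le h).$$
On the first $n$ steps, $dP/dP^*$ is a constant multiple of $e^{-\lambda Z_n}$. Therefore
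$$\mathsf E_P[Z_n\mid\zeta>n]\le Ce^{\lambda h}\sum_{y\ge1}y^2e^{-\lambda(y-1)}<\infty.$$

It remains to treat $w<w_0$. Choose $y_0$ with $P(0<Z_1<y_0)>0$. If $A\le\max\{w_0,y_0w_0^2\}$, then $Z_n<A$ is bounded on $\{\zeta>n\}$. Otherwise $n<w_0^2$ and $P(\zeta>n)\ge P(0<Z_1<y_0)^{w_0^2}$, while $\mathsf E_PZ_n^+\le\mathsf E_Pe^{Z_n}=1$. This proves (12). ∎

## Appendix D. Proof of Theorem V.1

Write $c=c(A)$. Run independent stages under $P$ one after another, and let $W_n$ be the total length of the first $n$. We consider two versions of an event $\mathcal E_{n,t}$. The second is needed in Appendix E.

- **(I)** $\mathcal E_{n,t}:=\{W_n\ge t\}$.
- **(II)** $\mathcal E_{n,t}:=\{W_n\ge t\text{ and there is no alarm by time }t\}$. In this case we assume $e^A\ge34c^2$.

For $t\le0$, both events are certain.

**Lemma D.1.** Let $N\ge41c+1$, $0\le n\le N-1$ and $t\ge0$. In either case, if $P(\mathcal E_{n,t})>0$, then
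$$\mathsf E[W_n-t\mid\mathcal E_{n,t}]\le(N-1)\mu_0.$$

*Proof:* The case $t=0$ is trivial, so let $t\ge1$. Let $J$ be the index of the stage containing time $t$. Given $\mathcal E_{n,t}$, $J$ and the earlier stages, the remainder of stage $J$ has mean at most $c$. The later stages are independent of this information. Hence
$$\mathsf E[W_n-t\mid\mathcal E_{n,t}]\le c+n\mu_0-\mu_0\,\mathsf E[J\mid\mathcal E_{n,t}]. \tag{16}$$
If $n<40c$, the right side is at most $41c\mu_0\le(N-1)\mu_0$. So assume $n\ge40c$.

Put $j:=\lceil2c/\mu_0\rceil$ and $\ell:=\lceil16c\rceil$. Then $2c\le j\mu_0\le3c$ and $j+\ell\le n$. Let $p:=0$ in case (I) and $p:=p_0$ in case (II). In both cases $\ell p\le1/(2c)$.

*Case $t\le\ell$.* Here $W_n\ge t$ holds automatically. So $\mathcal E_{n,t}$ depends only on the first $t$ stages and has probability at least $1-\ell p$. Thus
$$\mathsf E[W_n\mid\mathcal E_{n,t}]\le\frac{t\mu_0}{1-\ell p}+(n-t)\mu_0\le n\mu_0+2\ell p\mu_0t\le n\mu_0+t.$$

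*Case $t>\ell$.* By (16), $\mathsf E[W_j-(t-\ell)\mid\mathcal E_{j,t-\ell}]\le4c$. Markov's inequality then gives
$$P(\mathcal E_{j,t})\le\tfrac14P(\mathcal E_{j,t-\ell}).$$

On the other hand, $\mathcal E_{n,t}$ occurs if stages $\ell+1,\dots,\ell+j$ satisfy their own copy of $\mathcal E_{j,t-\ell}$ and, in case (II), the first $\ell$ stages raise no alarm. This is because those first stages last at least $\ell$ steps. Hence
$$P(\mathcal E_{n,t})\ge(1-p)^\ell P(\mathcal E_{j,t-\ell})\ge\tfrac12P(\mathcal E_{j,t-\ell}).$$

Since $\mathcal E_{n,t}\cap\{J\le j\}=\mathcal E_{j,t}$, we conclude that $P(J\le j\mid\mathcal E_{n,t})\le1/2$. So $\mu_0\mathsf E[J\mid\mathcal E_{n,t}]\ge j\mu_0/2\ge c$, and the right side of (16) is at most $n\mu_0$. ∎

*Proof of Theorem V.1:* Under $\mathbb P_\infty$ the durations and outcomes of the stages are i.i.d., so $\alpha=p_0/\mu_0$ by the renewal theorem.

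Fix $\mathsf G$ and $\nu$. Each pause consists of at most $N-1$ stages of unaffected units. Their number is determined by the affected unit sampled last, or by the initial order if there is none. These stages follow $P$ and are independent of the data before the pause.

Suppose that no affected stage is in progress at time $\nu$, and that the current pause, of $n$ stages, began $t$ steps earlier. The only information that $\mathcal H_\nu(\mathsf G)$ carries about these stages is the event $\{W_n\ge t\}$. By Lemma D.1, case (I), the remainder of the pause has conditional mean at most $g:=(N-1)\mu_0$. Every later pause also has mean at most $g$. Thus (11), with $\mathcal H_\nu(\mathsf G)$ in place of $\mathcal F_\nu$, bounds the conditional delay by $V_N(A)$.

If an affected stage is in progress, its statistic is $\mathcal H_\nu(\mathsf G)$-measurable, and (6) gives the same bound. Theorem III.1(ii) provides the matching lower bound. ∎

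## Appendix E. Proof of Theorem VI.1

(i) Denote the ratio in the statement by $\underline V$. Then
$$\underline V=\frac{V}{1+(N-1)p_0/p_1}\qquad\text{and}\qquad\frac{(N-1)p_0}{p_1}=\frac{V-V_1(A)}{\gamma},$$
which gives the second inequality.

Also, $\underline V$ is a weighted average of $V_1(A)$ and $\gamma$ with positive weights, and $\gamma\ge e^A>V>V_1(A)$. Hence $V_1(A)<\underline V<V$. Suppose, for a contradiction, that $\max_k\bar D^{\mathsf G_k}_{\rm aff}\le d$ for some $d\in(V_1(A),\underline V)$.

Take $a,b,v$ from Lemma A.1, and put $\bar v:=b-d\ge e^A-1\ge d^2$. For each $k$, define $\Lambda_n^k,R_n^k,w_n^k$ as in Lemma A.2, with $I_n\equiv0$. Let $T':=\min\{T,t\}$. The delay constraint gives
$$\mathbb E_\nu^{\mathsf G_k}[w^k_\nu(T-\nu)^+]\le d\,\mathbb E_\infty[w_\nu^k;T>\nu].$$
The derivation of (8) therefore yields
$$\mathbb E_\infty\sum_{n<T'}R_n^k\le d\,\mathbb E_\infty\sum_{n<T'}w_n^k. \tag{17}$$

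One alarm now serves all units, so we combine their potentials into one that is bounded by $\bar v$:
$$\Phi_n:=\bar v\Big[1-\prod_{k=1}^N\Big(1-\frac{v(R_n^k)}{\bar v}\Big)\Big]\in[0,\bar v],\qquad\Phi_0=0.$$
Suppose that $S_n=E_k$. Write $x:=R^k_{n-1}$ and $\Pi:=\prod_{j\ne k}(1-v(R^j_{n-1})/\bar v)\in[0,1]$. Then $w_n^j=0$ for $j\ne k$, and
$$\Phi_n-\Phi_{n-1}-dw_n^k=\Pi\,[v(x\Lambda_n^k)-v(x)]-(1-\Pi)\,dw_n^k.$$
By Lemma A.1(i) and $w_n^k\le1$,
$$(1-\Pi)\,dw_n^k\le\frac{d}{\bar v}\sum_{j\ne k}v(R^j_{n-1})\le\frac{d^2}{\bar v}\sum_{j\ne k}(R^j_{n-1}-1)\le\sum_{j\ne k}(R^j_{n-1}-1).$$
Combining this with Lemma A.1(ii) gives
$$\mathbb E_\infty\Big[\Phi_n-\Phi_{n-1}-d\sum_jw_n^j\ \Big|\ \mathcal F_{n-1}\Big]\ge N-a-\sum_jR^j_{n-1}.$$
This also holds when $S_n$ is not a unit, since the left side is then zero.

Sum over $n\le T'$ and apply (17), recalling that $w_0^k=1$:
$$(N-a)\,\mathbb E_\infty T'\le\bar v+Nd=b+(N-1)d.$$
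By (9), $a<N$. Letting $t\to\infty$ gives $(N-a)\gamma\le b+(N-1)d$. Multiply by $p_0$ and use Lemma A.1(iii):
$$N\mu_0\le\mu_0+p_1d-\mu_1+(N-1)p_0d.$$
This says $d\ge\underline V$, a contradiction.

(ii) and (iii) For both policies, the durations and outcomes of the stages are i.i.d. under $\mathbb P_\infty$. So $\mathbb E_\infty T=\mu_0/p_0$ by Wald's identity. Let each policy continue after its first alarm. On $\{T>\nu\}$ we have $T\le T_\nu$, so (ii) follows from Proposition 2.

For (iii), repeat the proof of Theorem V.1. The additional conditioning on $\{T>\nu\}$ tells us that the current pause has contained no alarm so far, which is case (II) of Lemma D.1. Its hypothesis holds because $e^A>V^2\ge N^2\ge34c^2$. ∎

## References

[1] A. Chaudhuri, G. Fellouris, and A. Tajer, "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297, 2024.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

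[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, pp. 1379–1387, 1986.

[5] Y. Ritov, "Decision theoretic optimality of the CUSUM procedure," *Ann. Statist.*, vol. 18, pp. 1464–1469, 1990.

[6] K. S. Zigangirov, "On a problem in optimal scanning," *Theory Probab. Appl.*, vol. 11, pp. 294–298, 1966.

[7] V. Dragalin, "A simple and effective scanning rule for a multi-channel system," *Metrika*, vol. 43, pp. 165–182, 1996.

[8] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, pp. 5375–5386, 2011.

[9] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, pp. 7627–7636, 2021.

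[10] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[11] Y.-H. Huang, A. Gerogiannis, S. Bose, and V. V. Veeravalli, "Learning where to look: UCB-driven controlled sensing for quickest change detection," arXiv:2603.28563, 2026.

[12] J. Kartzman, C. Hawkins, and M. Hale, "Approximately optimal multi-stream quickest change detection," arXiv:2601.22561, 2026.

[13] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[14] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729, 2012.

[15] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[16] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, pp. 22–46, 1963.

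[17] I. V. Nikiforov, "A generalized change detection problem," *IEEE Trans. Inf. Theory*, vol. 41, pp. 171–187, 1995.

[18] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. 22nd Hawaii Int. Conf. System Sciences*, 1989.

[19] S. E. Spear and S. Srivastava, "On repeated moral hazard with discounting," *Rev. Econ. Stud.*, vol. 54, pp. 599–617, 1987.

[20] L. Kleinrock, "A conservation law for a wide class of queueing disciplines," *Naval Res. Logist. Quart.*, vol. 12, pp. 181–192, 1965.

[21] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

[22] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[23] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.

[24] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, pp. 546–551, 1965.
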